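\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\Cran}{C_{\mathrm{ran}}}

\title{Super-Activation of Message Transmission under Adversarial Quantum Noise:\\
List Decoding and the Error Threshold for Qubit Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two arbitrarily varying quantum channels (AVQCs) which cannot carry even public messages can activate each other, provided that the receiver may output a list. The channels are finite, and the jammer is classical and unconstrained. For classical channels this is impossible.

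For every list size $\ell\geq2$ we construct two AVQCs with qubit inputs and zero list-$\ell$ capacity whose product attains its positive randomness assisted capacity with lists of size $\ell$. In large input dimension $d$ we construct two AVQCs with zero list-$\ell$ capacity whose product transmits at least $2\log d-2\log(2\ell+2)$ bits per use with lists of size two. The environment learns nothing in either case, so the same holds for the secrecy capacities.

For ordinary decoding with tolerated error $\lambda<1$, we prove that the message transmission capacity of AVQCs with qubit inputs can be super-activated if and only if $\lambda\geq\frac12$. With a shared key of $\log\lceil1/\lambda\rceil$ bits, independent of the block length, super-activation occurs at arbitrarily small $\lambda>0$ in large input dimension. Without a key, the case $\lambda<\frac12$ remains open when both input dimensions exceed two. We prove that an example there would yield a tensor-stable positive map which is neither completely positive nor completely copositive.
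\end{abstract}

\section{Introduction}

In an arbitrarily varying channel, a jammer who knows the code selects the channel state anew in every channel use. The model goes back to \cite{BBT}. Under the average error criterion its deterministic capacity is either zero or equal to the randomness assisted capacity \cite{Ahl}. It is zero exactly when the channel is symmetrizable, which means that the jammer can impersonate the sender \cite{Eri,CN}. If the receiver may output a list of $\ell$ messages, the jammer has to impersonate $\ell$ senders at once, and a dichotomy of the same kind holds \cite{BNP,Hug}.

For arbitrarily varying quantum channels (AVQCs), the zero-capacity condition was found in \cite{ABBN}. Since code words may be entangled, it requires symmetrizability at every block length. Capacities with nonzero error and with a finite amount of shared randomness were studied in \cite{BN}.

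Two channels super-activate each other when each has capacity zero and their product has positive capacity. This was discovered for the quantum capacity in \cite{SY}. Under jamming it is known for the secrecy capacity of classical channels \cite{BS,NWB}, of classical-quantum channels \cite{BCDN2}, and of AVQCs \cite{BCDN}. The last paper, by Boche, Cai, Deppe, and N\"otzel, is our starting point. In these jamming examples one channel is symmetrizable, while the other is not secure but does carry public messages. The second channel supplies the randomness which the first one lacks.

It is natural to ask whether activation is possible when \emph{both} channels are useless for public messages. For classical channels it is not, with or without list decoding (cf.\ \cite{BSP} and Remark \ref{rem:classical}). The jammer simply attacks the two channels separately.

In this work we show that the answer changes for AVQCs as soon as the list has two entries. The effect occurs for qubit inputs and every list size $\ell\geq2$. In larger dimension, two channels which are useless for lists of any prescribed size become almost noiseless for lists of size two. As in an example of \cite{BCDN}, our channels consist of isometries, so secrecy comes at no cost. For ordinary decoding and qubit inputs we determine exactly the error probabilities at which super-activation is possible.

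The mechanism is the following. To impersonate several senders, the jammer computes the statistics of a joint measurement on fictitious code words and draws the channel states from them. Since this is only a computation, he may first transpose some of these code words. We build one channel that requires him to treat them alike, and another that requires him to transpose some of them. When the sender entangles the two inputs, the jammer cannot do both. The incompatibility of partial transposition with entanglement also underlies the super-activation of memoryless channels in \cite{SY,ZW,UHE}. Here it acts on the jammer's strategy. The main work is to show that he has no other strategy.

We do not settle ordinary decoding with vanishing error in all dimensions. We prove that super-activation is then impossible if one input is a qubit. In general we show that it would solve the existence problem for non-trivial tensor-stable positive maps \cite{MRW}, which is still listed as open in \cite{DBH}.

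\section{Preliminaries}

\subsection{Notations and Channel Models}

All Hilbert spaces are finite-dimensional, and logarithms are to base two. We write $[k]=\{1,\dots,k\}$ and $P(\mathbf A)$ for the probability distributions on a finite set $\mathbf A$. The linear operators, Hermitian operators, and states on $H$ are denoted by $\mathcal L(H)$, $\Herm(H)$, and $\mathcal S(H)$. The identity operator is $I$. A partial transposition $X\mapsto X^\Gamma$ transposes a specified, possibly empty, set of tensor factors in the standard basis.

Let $\Phi$ be the projection onto $(|00\rangle+|11\rangle)/\sqrt2$. Let $A$ and $B$ act on $k$ qubits each, and let the $i$-th copy of $\Phi$ connect their $i$-th qubits. Then
\begin{equation}\label{eq:phi}
\tr\bigl((A\otimes B)\,\Phi^{\otimes k}\bigr)=2^{-k}\tr(A^TB).
\end{equation}

\begin{definition}
An \textbf{AVQC} is a finite family $\I=\{N_\theta:\theta\in\Theta\}$ of quantum channels with a common input space $H$ and a common output space. We put $N_{\theta^n}=N_{\theta_1}\otimes\dots\otimes N_{\theta_n}$ and
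\[
\I\otimes\I'=\{N_\theta\otimes N'_{\theta'}:(\theta,\theta')\in\Theta\times\Theta'\}.
\]
We call $\I$ \textbf{isometric} if every $N_\theta$ is the conjugation by an isometry. A \textbf{measurement AVQC} $\W=\{W_\theta\}$ consists of POVMs with a common finite outcome set $\mathbf Y$. In this case we identify $W_\theta(\rho)$ with a vector in $\mathbb R^{\mathbf Y}$.
\end{definition}

A linear map between matrix algebras is \textbf{tensor-stable positive} if all its tensor powers are positive. It is called non-trivial if neither the map itself nor its composition with the transposition is completely positive.

\subsection{Codes, Capacities, and Symmetrizability}

\begin{definition}
An $(n,J,r,K)$ \textbf{code} has $J$ messages, list size $r$, and a key which is uniform on $[K]$. The key is known to the sender and the receiver, but not to the jammer. For each $k\in[K]$ the code specifies states $\rho_{k,j}\in\mathcal S(H^{\otimes n})$, $j\in[J]$, and a POVM whose outcomes are subsets of $[J]$ with at most $r$ elements.

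Let $D_{k,j}$ be the sum of the POVM elements whose subset contains $j$. The \textbf{error probability} is
\[
P_e=\max_{\theta^n\in\Theta^n}\Bigl(1-\frac1{KJ}\sum_{k,j}\tr\bigl(D_{k,j}N_{\theta^n}(\rho_{k,j})\bigr)\Bigr).
\]
\end{definition}

The code words may be arbitrarily entangled. Note that $D_{k,j}\leq I$ and $\sum_jD_{k,j}\leq rI$.

\begin{definition}
For $\lambda\in[0,1)$, the capacity $C(\I;\lambda,r,K)$ is the supremum of $\liminf\frac1n\log J_n$ over all sequences of $(n,J_n,r,K)$ codes with $\limsup P_e\leq\lambda$. We abbreviate
\[
C^{[r]}(\I)=C(\I;0,r,1),\qquad C(\I;\lambda)=C(\I;\lambda,1,1).
\]
These are the \textbf{list-$r$ capacity} and the \textbf{deterministic capacity with error $\lambda$}. The \textbf{randomness assisted capacity} $\Cran(\I)$ is defined with $\lambda=0$, $r=1$, and no restriction on $K=K_n$.

The \textbf{secrecy capacities} carry a subscript $s$. As in \cite{BCDN}, they require in addition that the Holevo information between the message and the environment of $N_{\theta^n}$ tends to zero. We require this uniformly in $\theta^n$ and in the key.
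\end{definition}

An isometric AVQC has a one-dimensional environment. Each of its secrecy capacities therefore equals the corresponding capacity for public messages.

\begin{definition}\label{def:sym}
An AVQC is \textbf{$\ell$-fold symmetrizable} if for every $n$ there are distributions $\tau(\cdot|\rho_1,\dots,\rho_\ell)\in P(\Theta^n)$, indexed by states on $H^{\otimes n}$, such that
\begin{equation}\label{eq:sym}
\sum_{\theta^n}\tau(\theta^n|\rho_1,\dots,\rho_\ell)\,N_{\theta^n}(\rho_0)
\end{equation}
is invariant under all permutations of $\rho_0,\dots,\rho_\ell$. For $\ell=1$ we say \textbf{symmetrizable}. For a classical arbitrarily varying channel we use the same term with $n=1$ and with input letters in place of states.

Following \cite{ABBN}, we call $\I$ \textbf{qc-symmetrizable} if there is a POVM $\{M_\theta\}$ on $H$ such that
\begin{equation}\label{eq:qc}
\sum_\theta\tr(M_\theta\sigma)N_\theta(\rho)=\sum_\theta\tr(M_\theta\rho)N_\theta(\sigma)
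\qquad\text{for all }\rho,\sigma\in\mathcal S(H).
\end{equation}
\end{definition}

\begin{remark}
Our $\ell$ counts fictitious code words. It is not the block length $L$ in the ``$L$-symmetrizability'' of \cite{BCDN}. In \cite{ABBN}, $\tau$ is only required to exist on each finite set of states. This is equivalent to our definition for $\ell=1$, because the set of all maps $\mathcal S(H^{\otimes n})\to P(\Theta^n)$ is compact under pointwise convergence.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:qubit}
For every $\ell\geq2$ there are two isometric, $\ell$-fold symmetrizable AVQCs $\I$ and $\I'$ with input space $\mathbb C^2$ such that
\[
C^{[\ell]}(\I)=C^{[\ell]}(\I')=0,\qquad
C_s^{[\ell]}(\I\otimes\I')=\Cran(\I\otimes\I')>0 .
\]
\end{theorem}

With larger inputs, the list size needed for the product drops to two, and the rate comes close to that of two noiseless channels.

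\begin{theorem}\label{thm:large}
Let $\ell\geq2$, and let $d>12(\ell+1)$ be even. There are two isometric, $\ell$-fold symmetrizable AVQCs $\I$ and $\I'$ with input space $\mathbb C^d$ such that $C^{[\ell]}(\I)=C^{[\ell]}(\I')=0$ and
\[
C_s^{[2]}(\I\otimes\I')=\Cran(\I\otimes\I')\geq2\log d-2\log(2\ell+2).
\]
\end{theorem}

List size one behaves differently.

\begin{theorem}\label{thm:one}
Let $\I$ be a symmetrizable AVQC with input space $\mathbb C^d$. At least one of the following holds.
\begin{enumerate}
\item[1)] $\I$ is qc-symmetrizable, and $\I\otimes\I'$ is symmetrizable for every symmetrizable AVQC $\I'$.
\item[2)] There is a non-trivial tensor-stable positive map $\mathcal L(\mathbb C^d)\to\mathcal L(\mathbb C^{2d})$.
\end{enumerate}
For $d=2$, statement 1) holds.
\end{theorem}

The theorems have two consequences for ordinary decoding.

\begin{corollary}\label{cor:threshold}
Let $\lambda\in[0,1)$. There are AVQCs $\I$ and $\I'$ with qubit inputs such that
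\[
C(\I;\lambda)=C(\I';\lambda)=0,\qquad C(\I\otimes\I';\lambda)>0
\]
if and only if $\lambda\geq\frac12$. For $\lambda<\frac12$ there is no such pair even if only one input is required to be a qubit.
\end{corollary}

\begin{corollary}\label{cor:key}
Let $\lambda\in(0,\frac12)$, $\eta>0$, and $K=\lceil1/\lambda\rceil$. For some $d$ there are isometric AVQCs $\I$ and $\I'$ with input space $\mathbb C^d$ such that
\[
C(\I;1-\lambda,1,K)=C(\I';1-\lambda,1,K)=0,\qquad
C_s(\I\otimes\I';\lambda,1,K)\geq(1-\eta)\,2\log d .
\]
\end{corollary}

Thus, with the same short key, each channel alone fails almost always at every positive rate. Together they succeed almost always at almost the noiseless rate.

\section{Construction of the Channels and Limits of Super-Activation}

\subsection{Previous Works and Auxiliary Lemmata}

We use three published results.

\begin{lemma}[\cite{BNP,Hug}]\label{lem:hughes}
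Let $\{W_\theta\}$ be a classical arbitrarily varying channel with finite alphabets which is not $r$-fold symmetrizable. Its list-$r$ capacity under the average error criterion is $\max_p\min_{q\in P(\Theta)}I(p;W_q)$. Here $W_q=\sum_\theta q(\theta)W_\theta$, and $I(p;W_q)$ is the mutual information for the input distribution $p$.
\end{lemma}

\begin{lemma}[\cite{ABBN}]\label{lem:abbn}
An AVQC satisfies $C(\I;0)=0$ if and only if it is symmetrizable.
\end{lemma}

\begin{lemma}[\cite{MRW}]\label{lem:mrw}
There is no non-trivial tensor-stable positive map $\mathcal L(\mathbb C^2)\to\mathcal L(\mathbb C^k)$, for any $k$.
\end{lemma}

The next lemma is the usual symmetrization bound (cf.\ \cite{Eri,Hug}), stated with lists and keys.

\begin{lemma}\label{lem:converse}
Every $(n,J,r,K)$ code for an $\ell$-fold symmetrizable AVQC satisfies
\[
1-P_e\leq\frac{rK}{\ell+1}+\frac{\ell}{2J}.
\]
In particular the list-$\ell$ capacity is zero.
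\end{lemma}

\begin{proof}
Let $w_0,\dots,w_\ell$ be independent and uniform on $[K]\times[J]$. The sender transmits $\rho_{w_0}$, and the jammer draws $\theta^n$ from $\tau(\cdot|\rho_{w_1},\dots,\rho_{w_\ell})$. Let $\xi$ be the output state (\ref{eq:sym}). By its symmetry,
\[
1-P_e\leq\mathbb E\tr(\xi D_{w_0})=\frac1{\ell+1}\,\mathbb E\tr\Bigl(\xi\sum_{i=0}^\ell D_{w_i}\Bigr).
\]
The distinct $w_i$ contribute at most $rKI$ to the sum, and every repetition contributes at most $I$. The expected number of repetitions is at most $\binom{\ell+1}2/J$.
\end{proof}

\begin{lemma}\label{lem:direct}
Let $\W$ be a measurement AVQC. Suppose that its restriction to some finite set $\mathbf X$ of input states is a classical channel which is not $r$-fold symmetrizable. Then
\[
C^{[r]}(\W)=\Cran(\W)=\sup_p\min_qI(p;W_q)>0,
\]
where $p$ ranges over the finitely supported distributions on $\mathcal S(H)$.
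\end{lemma}

\begin{proof}
Denote the supremum by $c$. Enlarging $\mathbf X$ preserves the hypothesis, so Lemma \ref{lem:hughes} gives $C^{[r]}(\W)\geq c$. The classical random coding theorem \cite{BBT,Ahl} gives $\Cran(\W)\geq c$.

The mutual information is concave in $p$, and convex and continuous in $q$. By the minimax theorem there is a $q$ with $c=\sup_pI(p;W_q)$. This is the capacity of the memoryless measurement channel $W_q$, also for entangled code words \cite{Sho}. By Fano's inequality, neither a fixed list size nor a key increases it. The jammer can realize $W_q$ by drawing independent states, which proves both upper bounds.

If $c=0$, then $W_q$ is constant. The constant choice $\tau=q$ would then contradict the hypothesis.
\end{proof}

It suffices to construct measurement AVQCs, for the following reason.

\begin{lemma}\label{lem:iso}
For measurement AVQCs $\W$ and $\W'$ there are isometric AVQCs $\I$ and $\I'$ with the same respective input spaces and the following properties. All message transmission capacities of $\I$, $\I'$, and $\I\otimes\I'$ equal those of $\W$, $\W'$, and $\W\otimes\W'$. If $\W$ is $\ell$-fold symmetrizable, then so is $\I$, and likewise for $\W'$ and $\I'$.
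\end{lemma}

\begin{proof}
Let $W_\theta$ be the POVM $\{E_{y|\theta}\}$ on $\mathbb C^d$. For signs $s\in\{\pm1\}^{\mathbf Y}$ and for each of the $d^2$ Weyl unitaries $U$, define the isometry
\[
V_{\theta,s,U}=\sum_ys_y\,|y\rangle\otimes U\sqrt{E_{y|\theta}}.
\]
These isometries form $\I$. Measuring the first output factor reproduces $W_\theta$, whatever $s$ and $U$ are. Hence every code for $\W$ gives a code for $\I$ with the same error.

Conversely, a jammer who draws $s$ and $U$ uniformly realizes the channel $\rho\mapsto W_\theta(\rho)\otimes I/d$. Hence every attack on $\W$ is available on $\I$. We define $\I'$ in the same way. Both reductions apply factorwise to the product.
\end{proof}

The constructions rest on two facts of linear algebra. The first provides operators $\omega_t$, in general not positive, among which the jammer will choose.

\begin{lemma}\label{lem:frame}
Let $\mathcal X$ be a real space of Hermitian operators containing $I$, and let $\Gamma$ be a partial transposition. Let $I,X_1,\dots,X_a\in\mathcal X$ be linearly independent, with $X_i^\Gamma\geq0$. Then there are finite families $\{M_t\}$ and $\{\omega_t\}$ in $\mathcal X$ such that
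\begin{enumerate}
\item[a)] $\{M_t\}$ is a basis of $\mathcal X$, $\sum_tM_t=I$, and $M_t^\Gamma\geq0$;
\item[b)] $\tr\omega_t=1$, and $\tr(X_i\omega_t)\geq0$ for all $i$ and $t$;
\item[c)] $Z\mapsto\sum_t\tr(M_tZ)\,\omega_t$ is the orthogonal projection onto $\mathcal X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the given operators to a basis $I,X_1,\dots,X_b$. By adding multiples of $I$ to the new elements we arrange that $X_i^\Gamma\geq0$ for all $i$. Put $M_i=\epsilon X_i$ and $M_0=I-\epsilon\sum_iX_i$. For small $\epsilon>0$ this gives a). The dual basis, defined by $\tr(M_s\omega_t)=\delta_{st}$, satisfies b) and c).
\end{proof}

The second fact turns such operators into probability distributions without losing linear information.

\begin{lemma}\label{lem:tomo}
Let $e$ be a linear functional on a finite-dimensional real vector space $\mathcal Z$, and let $\mathcal B\subset\{z:e(z)=1\}$ be bounded. There are a finite set $\mathbf Y$ and an injective linear map $T:\mathcal Z\to\mathbb R^{\mathbf Y}$ with $T(\mathcal B)\subset P(\mathbf Y)$.
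\end{lemma}

\begin{proof}
Choose coordinates $z_1,\dots,z_D$. Put $T(z)(i,\pm)=(e(z)\pm\epsilon z_i)/(2D)$ with a small $\epsilon>0$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:qubit}]
\emph{i) Definition of the channels.}
For a Hermitian operator $X$ on $k$ qubits, define the homogeneous polynomial
\[
\hat X(u)=\tr(Xu^{\otimes k}),\qquad u\in\Herm(\mathbb C^2).
\]
Let $\mathcal X$ be the space of permutation invariant Hermitian operators on $\ell$ qubits. By polarization it is spanned by the operators $u^{\otimes\ell}$.

Let $G$ be the projection onto $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, and put $G'=I-2G$. Both lie in $\mathcal X$. Let $\Gamma$ transpose the first qubit. Since $\ell\geq2$, the nonzero eigenvalues of $G^\Gamma$ are $\pm\frac12$, so ${G'}^\Gamma\geq0$.

We apply Lemma \ref{lem:frame} to $\mathcal X$ twice. With $X_1=G$ and the empty transposition we obtain $\{M_\theta\}$ and $\{\omega_\theta\}$. With $X_1=G'$ and $\Gamma$ we obtain $\{M'_{\theta'}\}$ and $\{\omega'_{\theta'}\}$.

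Let $\mathcal Z$ be the space of homogeneous polynomials of degree $\ell+1$, with $e(h)=h(I)$. The polynomials $\hat\rho\,\hat\omega_\theta$ and $\hat\rho\,\hat\omega'_{\theta'}$, where $\rho\in\mathcal S(\mathbb C^2)$, form a bounded subset of $\{e=1\}$. With the map $T$ of Lemma \ref{lem:tomo} we put
\[
W_\theta(\rho)=T(\hat\rho\,\hat\omega_\theta),\qquad
W'_{\theta'}(\rho)=T(\hat\rho\,\hat\omega'_{\theta'}).
\]
These maps are linear and send states to distributions. They therefore define measurement AVQCs $\W$ and $\W'$.

\medskip
\emph{ii) Both channels are $\ell$-fold symmetrizable.}
The projection onto $\mathcal X$ does not change the polynomial of an operator. By Lemma \ref{lem:frame} c), all $X_0,\dots,X_\ell\in\Herm(\mathbb C^2)$ thus satisfy
\begin{equation}\label{eq:key}
\sum_\theta\tr\bigl(M_\theta(X_1\otimes\dots\otimes X_\ell)\bigr)\,W_\theta(X_0)
=T(\hat X_0\hat X_1\cdots\hat X_\ell).
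\end{equation}
The right side is symmetric. For states $\rho_1,\dots,\rho_\ell$ on $n$ qubits, put
\[
\tau(\theta^n|\rho_1,\dots,\rho_\ell)
=\tr\bigl((M_{\theta_1}\otimes\dots\otimes M_{\theta_n})(\rho_1\otimes\dots\otimes\rho_\ell)\bigr),
\]
where $M_{\theta_k}$ acts on the $k$-th qubits of the $\ell$ states. This is a probability distribution. The expression (\ref{eq:sym}) is the $n$-th tensor power of the multilinear map (\ref{eq:key}), so it is symmetric.

For $\W'$ we use the same formula with $M'_{\theta'}$. The weights again sum to one. They are nonnegative because they equal
\[
\tr\bigl(({M'}_{\theta'_1}^\Gamma\otimes\dots\otimes{M'}_{\theta'_n}^\Gamma)(\rho_1^T\otimes\rho_2\otimes\dots\otimes\rho_\ell)\bigr).
\]

\medskip
\emph{iii) The product is not $\ell$-fold symmetrizable.}
For a two-qubit state $\rho$, put $\hat\rho(u,v)=\tr(\rho(u\otimes v))$. By linearity,
\begin{equation}\label{eq:prod}
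(W_\theta\otimes W'_{\theta'})(\rho)
=(T\otimes T)\bigl(\hat\rho(u,v)\,\hat\omega_\theta(u)\,\hat\omega'_{\theta'}(v)\bigr).
\end{equation}
The bilinear form $\hat\Phi(u,v)=\frac12\tr(u^Tv)$ is nondegenerate, and (\ref{eq:phi}) gives $\tr((G\otimes G')\Phi^{\otimes\ell})=-2^{-\ell}$. We choose distinct states $\rho_0,\dots,\rho_\ell$ so close to $\Phi$ that every $\hat\rho_i$ is nondegenerate and
\begin{equation}\label{eq:neg}
\tr\bigl((G\otimes G')(\rho_1\otimes\dots\otimes\rho_\ell)\bigr)<0.
\end{equation}
Here $G$ acts on the first qubits and $G'$ on the second qubits of the states.

As a quadratic form in $(u,v)$, each $\hat\rho_i$ has rank eight. A product of two linear forms has rank at most two, so $\hat\rho_i$ is irreducible. No two of these polynomials are proportional, since they are distinct and $\hat\rho_i(I,I)=1$.

Suppose that the restriction of $\W\otimes\W'$ to $\{\rho_0,\dots,\rho_\ell\}$ is $\ell$-fold symmetrizable. Since $T\otimes T$ is injective, (\ref{eq:prod}) gives
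\[
\hat\rho_0h_0=\hat\rho_1h_1=\dots=\hat\rho_\ell h_\ell,
\]
where each $h_i$ is a convex combination of the polynomials $\hat\omega_\theta(u)\hat\omega'_{\theta'}(v)$. By unique factorization, $\hat\rho_1\cdots\hat\rho_\ell$ divides $h_0$. Both polynomials have degree $2\ell$ and take the value one at $(I,I)$, so they are equal.

Thus some convex combination $\Omega$ of the operators $\omega_\theta\otimes\omega'_{\theta'}$ satisfies
\[
\tr\bigl((u^{\otimes\ell}\otimes v^{\otimes\ell})\,\Omega\bigr)
=\tr\bigl((u^{\otimes\ell}\otimes v^{\otimes\ell})(\rho_1\otimes\dots\otimes\rho_\ell)\bigr)
\qquad\text{for all }u,v.
\]
By linearity we may replace $u^{\otimes\ell}\otimes v^{\otimes\ell}$ by $G\otimes G'$. The left side is then nonnegative by Lemma \ref{lem:frame} b), which contradicts (\ref{eq:neg}).

The theorem now follows from Lemmata \ref{lem:converse}, \ref{lem:direct}, and \ref{lem:iso}.
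\end{proof}

In the next construction the output has $\ell+1$ positions. The jammer chooses the position at which the sender's input appears, and he fills the others. The sender attaches the state $\Phi$ to each letter as a signature, and the jammer cannot always forge two such signatures at once.

\begin{proof}[Proof of Theorem \ref{thm:large}]
\emph{i) Definition of the channels.}
Write $d=2m$, so that $m>6(\ell+1)$. The input space is $\mathbb C^m\otimes\mathbb C^2$, and we call its first factor the label. Consider qubits at the positions $0,\dots,\ell$. For each $j$ we apply Lemma \ref{lem:frame} twice to the space of all Hermitian operators on the qubits at the positions other than $j$.
\begin{itemize}
\item With the empty transposition and the operators $\Phi_{ik}$, where $i<k$ and $i,k\neq j$, we obtain $\{M_{j,t}\}$ and $\{\omega_{j,t}\}$.
\item With the transposition of all positions below $j$ and the operators $I-2\Phi_{ik}$, where $i<j<k$, we obtain $\{M'_{j,t}\}$ and $\{\omega'_{j,t}\}$.
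\end{itemize}
Here $\Phi_{ik}$ acts as $\Phi$ on the positions $i,k$ and as the identity elsewhere. The hypotheses of the lemma hold. Indeed, the traceless parts of the $\Phi_{ik}$ are nonzero and mutually orthogonal, and transposing one qubit turns $2\Phi$ into the swap operator.

Let $T$ be given by Lemma \ref{lem:tomo} for the Hermitian operators on $\ell+1$ qubits, with $e=\tr$. As the bounded set we take all $\rho^{(j)}\otimes\omega_{j,t}$ and $\rho^{(j)}\otimes\omega'_{j,t}$, where $\rho^{(j)}$ is a qubit state at position $j$.

A channel state of $\W$ is a triple $\theta=(j,(c_i)_{i\neq j},t)$ with $c_i\in[m]$. The channel first measures the label in the standard basis. On the input $|b\rangle\langle b|\otimes\rho$ it outputs the vector $c=(c_0,\dots,c_\ell)$ with $c_j=b$, together with a letter $y$ distributed according to $T(\rho^{(j)}\otimes\omega_{j,t})$. The AVQC $\W'$ is defined in the same way with $\omega'_{j,t}$.

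\medskip
\emph{ii) Both channels are $\ell$-fold symmetrizable.}
Let $\mathcal G$ be the linear map on $\ell+1$ input systems, one at each position, which measures all labels and applies $T$ to the qubits. Let $\rho_1,\dots,\rho_\ell$ be states of block length $n$.

The jammer draws one uniform permutation $\pi$ of $\{0,\dots,\ell\}$ for the whole block. He uses $j=\pi(0)$ in every channel use and assigns $\rho_i$ to position $\pi(i)$. He draws the labels $c_{i,k}$ and indices $t_k$ for the channel uses $k\in[n]$ with probability
\[
\tr\Bigl(\Bigl[\bigotimes_{k=1}^n\Bigl(\bigotimes_{i\neq j}|c_{i,k}\rangle\langle c_{i,k}|\Bigr)\otimes M_{j,t_k}\Bigr]
\Bigl[\bigotimes_{i=1}^\ell\rho_i^{(\pi(i))}\Bigr]\Bigr).
\]
For $\W'$ he uses $M'_{j,t_k}$ instead. These weights are also nonnegative: transposing all systems at positions below $j$ makes the first bracket positive and leaves the second one positive.

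By Lemma \ref{lem:frame} c), the output distribution for the input $\rho_0$ is, for both channels,
\[
\frac1{(\ell+1)!}\sum_\pi\mathcal G^{\otimes n}\Bigl(\bigotimes_{i=0}^\ell\rho_i^{(\pi(i))}\Bigr).
\]
It is symmetric in $\rho_0,\dots,\rho_\ell$.

\medskip
\emph{iii) The product is not $2$-fold symmetrizable.}
We restrict $\W\otimes\W'$ to the inputs $x=(b,b')\in[m]^2$, for which the two labels are $b$ and $b'$ and the two qubits are in the state $\Phi$. Suppose that this classical channel is $2$-fold symmetrizable by means of $\tau$.

Let $x_i=(b_i,b'_i)$, $i=0,1,2$, be independent and uniform. Let $x_0$ be sent, let the channel state be drawn from $\tau(\cdot|x_1,x_2)$, and denote the output by $(c,y,c',y')$. The joint law of inputs and output is invariant under permutations of $x_0,x_1,x_2$.

The label $b_0$ always occurs in $c$. It is independent of the channel state, so it occurs more than once with probability at most $\ell/m$. By the invariance, both statements hold for every $b_i$ in $c$ and for every $b'_i$ in $c'$. The probability that two of the $b_i$ or two of the $b'_i$ coincide is at most $6/m$.

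Since $6(\ell+1)<m$, we can fix values $x_0,x_1,x_2,c,c'$ of positive probability with the following property. The $b_i$ are distinct and occur exactly once in $c$, at positions $j_i$. The $b'_i$ are distinct and occur exactly once in $c'$, at positions $j'_i$. After renumbering the $x_i$ we have $j'_1<j'_0<j'_2$.

By symmetry, the conditional law of $(y,y')$ given these values can be computed with any $x_i$ as the transmitted letter. Only channel states which place that letter at the positions $j_i$ and $j'_i$ can produce $c$ and $c'$. Since $T\otimes T$ is injective, the conditional law is $(T\otimes T)(Z)$ for a single operator $Z$ which satisfies
\begin{equation}\label{eq:Z}
Z=\Phi^{(j_i,j'_i)}\otimes\Omega_i\qquad(i=0,1,2).
\end{equation}
Here $\Phi^{(j_i,j'_i)}$ connects position $j_i$ of the first channel with position $j'_i$ of the second, and $\Omega_i$ is a convex combination of operators $\omega_{j_i,t}\otimes\omega'_{j'_i,t'}$.

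The cases $i=1,2$ of (\ref{eq:Z}) show that the marginal of $Z$ on the four qubits $j_1,j'_1,j_2,j'_2$ is $\Phi^{(j_1,j'_1)}\otimes\Phi^{(j_2,j'_2)}$. Hence (\ref{eq:phi}) gives
\[
\tr\Bigl(Z\bigl(\Phi_{j_1j_2}\otimes(I-2\Phi_{j'_1j'_2})\bigr)\Bigr)
=\tfrac14\tr\bigl(\Phi(I-2\Phi)\bigr)=-\tfrac14 .
\]
By the case $i=0$, this number is also a convex combination of the products
\[
\tr(\omega_{j_0,t}\Phi_{j_1j_2})\,\tr\bigl(\omega'_{j'_0,t'}(I-2\Phi_{j'_1j'_2})\bigr).
\]
These are nonnegative by Lemma \ref{lem:frame} b), because $j'_1<j'_0<j'_2$. This is a contradiction.

\medskip
\emph{iv) The rate.}
For every channel state, the output leaves at most $(\ell+1)^2$ candidates for $x$. The uniform distribution on $[m]^2$ therefore has mutual information at least $2\log m-2\log(\ell+1)$ under every mixture of channel states. Lemmata \ref{lem:converse}, \ref{lem:direct}, and \ref{lem:iso} complete the proof.
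\end{proof}

For Theorem \ref{thm:one} we first show that a symmetrizing jammer can be described by one linear map on a single input. We use the reduction to the classical de Finetti theorem from \cite{CFS,BL}. The last step adapts the passage from entanglement annihilating maps to tensor-stable positive maps in \cite{MRW,AM}. For a related statement on incompatible qubit measurements, see \cite{PGQ}.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $\mathcal V$ be the real span of the $N_\theta$, and let $\mathcal K_n\subset\mathcal V^{\otimes n}$ be the closed cone generated by the $N_{\theta^n}$. Put $\sigma_*=I/d$ and $e(N)=\tr N(\sigma_*)$, so that $e(N_\theta)=1$. We view a linear map $S:\Herm(H)\to\mathcal V$ as the bilinear map $(\sigma,\rho)\mapsto S(\sigma)(\rho)$. We write $S^\flat$ for the bilinear map with the arguments exchanged, and we use the same notation at every block length.

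\medskip
\emph{i) Linearity.}
With $\tau$ as in Definition \ref{def:sym}, put $S_n(\sigma)=\sum_{\theta^n}\tau(\theta^n|\sigma)N_{\theta^n}$. The identity $S_n(\sigma)(\rho)=S_n(\rho)(\sigma)$ shows that $S_n$ is affine on states, so it extends linearly.

Let $\mathcal A_n$ be the set of linear maps $S_n=S_n^\flat$ which send states into the convex hull of the $N_{\theta^n}$. We have just seen that it is nonempty. It is compact, convex, and invariant under permutations of the channel uses.

The marginal $\sigma\mapsto(\mathrm{id}\otimes e)S_n(\sigma\otimes\sigma_*)$ of an element of $\mathcal A_n$ lies in $\mathcal A_{n-1}$. Indeed, its value at $(\sigma,\rho)$ is a partial trace of $S_n(\sigma\otimes\sigma_*)(\rho\otimes\sigma_*)$, which is symmetric. Averaging over permutations and passing to a diagonal subsequence of marginals, we obtain permutation invariant $S_n\in\mathcal A_n$, each of which is the marginal of the next.

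\medskip
\emph{ii) Reduction to one channel use.}
Choose a basis $\{\sigma_a\}$ of $\Herm(H)$ which consists of positive operators with sum $\sigma_*$. Choose a basis $\{g_b\}$ of the dual of $\mathcal V$ with sum $e$ and with $g_b(N_\theta)\geq0$. Both exist by the argument for Lemma \ref{lem:frame} a).

The functionals $\phi_{(a,b)}(S)=g_b(S(\sigma_a))$ are linear coordinates on the space of maps $\Herm(H)\to\mathcal V$. The numbers $(\phi_{i_1}\otimes\dots\otimes\phi_{i_n})(S_n)$ form a consistent family of exchangeable probability distributions. By de Finetti's theorem,
\begin{equation}\label{eq:dF}
S_n=\int S^{\otimes n}\,d\mu(S)\qquad\text{for all }n,
\end{equation}
where $\mu$ is a probability measure on the simplex $\{S:\phi_i(S)\geq0,\ \sum_i\phi_i(S)=1\}$.

Since $S_n=S_n^\flat$, the measure $\mu$ and its image under $\flat$ have the same moments. Both have compact support, so they coincide. Thus the support of $\mu$ is invariant under $\flat$.

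We claim that every $S_0$ in this support satisfies
\begin{equation}\label{eq:EA}
S_0^{\otimes n}(\sigma)\in\mathcal K_n\qquad\text{for all }n\text{ and all }\sigma\geq0.
\end{equation}
Applying a functional $\phi_i$ to one channel use of $S_{n+1}$ leaves a map which sends positive operators into $\mathcal K_n$. Iterating this and using (\ref{eq:dF}), we obtain
\[
\int S^{\otimes n}(\sigma)\,w_k(S)\,d\mu(S)\in\mathcal K_n,\qquad
w_k(S)=\prod_i\phi_i(S)^{\lfloor k\phi_i(S_0)\rfloor},
\]
with the convention $0^0=1$. As $k\to\infty$, the functions $w_k^{1/k}$ converge uniformly on the simplex to $\prod_i\phi_i(S)^{\phi_i(S_0)}$. This function has its unique maximum at $S_0$. Since $S_0$ lies in the support, the normalized measures $w_k\,d\mu$ converge to the point mass at $S_0$. This proves (\ref{eq:EA}).

\medskip
\emph{iii) The two cases.}
Let $\mathcal M$ be the cone of maps $\sigma\mapsto\sum_\theta\tr(M_\theta\sigma)N_\theta$ with all $M_\theta\geq0$. It is closed, because the value of $e\circ S$ at $\sigma_*$ bounds the operators $M_\theta$. Fix $S_0$ in the support of $\mu$.

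Suppose first that $S_0$ and $S_0^\flat$ both lie in $\mathcal M$. Then so does $\bar S=\frac12(S_0+S_0^\flat)$, and its operators $M_\theta$ satisfy (\ref{eq:qc}). We have $e(\bar S(\sigma_*))=1$. Taking the trace of (\ref{eq:qc}) with $\rho=\sigma_*$ therefore gives $\sum_\theta M_\theta=I$, so $\I$ is qc-symmetrizable.

Let $\I'$ be symmetrizable, with maps $S'_n$ as in step i). The map $\bar S^{\otimes n}\otimes S'_n$ is invariant under $\flat$. It sends a joint input state $\sigma$ to
\[
\sum_{\theta^n}N_{\theta^n}\otimes
S'_n\Bigl(\tr_{H^{\otimes n}}\bigl((M_{\theta_1}\otimes\dots\otimes M_{\theta_n}\otimes I)\,\sigma\bigr)\Bigr).
\]
The arguments of $S'_n$ are positive and their traces sum to one. This is therefore a convex combination of the channels $N_{\theta^n}\otimes N'_{{\theta'}^n}$, and 1) holds.

Otherwise some $S\notin\mathcal M$ satisfies (\ref{eq:EA}). By the separation theorem there is a linear map $Q:\mathcal V\to\Herm(H)$ such that $\operatorname{Tr}(Q\circ S)<0$, while $\operatorname{Tr}(Q\circ\tilde S)\geq0$ for all $\tilde S\in\mathcal M$. Here $\operatorname{Tr}$ is the trace of a linear map on $\Herm(H)$. The second condition says that $Q(N_\theta)\geq0$ for all $\theta$.

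A completely positive map with Kraus operators $A_i$ has trace $\sum_i|\tr A_i|^2\geq0$. Hence $Q\circ S$, extended complex linearly, is not completely positive. Define
\[
\tilde Q(N)=Q(N)\oplus Q(N)^T,\qquad R=\tilde Q\circ S.
\]
The map $\tilde Q^{\otimes n}$ sends $\mathcal K_n$ to positive operators, so $R$ is tensor-stable positive by (\ref{eq:EA}). Both $R$ and its composition with the transposition contain $Q\circ S$ as a diagonal block. Neither is completely positive, and 2) holds.

For $d=2$, Lemma \ref{lem:mrw} excludes 2).
\end{proof}

\section{Applications}

\subsection{The Error Threshold for Qubit Inputs}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Let $\lambda\geq\frac12$ and $\ell=\lfloor1/(1-\lambda)\rfloor$. Then $\ell\geq2$ and
\[
\frac1{\ell+1}<1-\lambda\leq\frac1\ell .
\]
Take the channels of Theorem \ref{thm:qubit}. By Lemma \ref{lem:converse}, the success probability on either channel is asymptotically at most $1/(\ell+1)$ at every positive rate. Hence both capacities vanish. On the product we use a list-$\ell$ code and output a uniformly random entry of the list. The success probability is asymptotically at least $1/\ell$, so $C(\I\otimes\I';\lambda)>0$.

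Now let $\lambda<\frac12$, let $\I$ have a qubit input, and suppose that $C(\I;\lambda)=C(\I';\lambda)=0$. Both channels are symmetrizable by Lemma \ref{lem:abbn}, and so is their product by Theorem \ref{thm:one}. Lemma \ref{lem:converse} with $\ell=r=K=1$ gives $C(\I\otimes\I';\lambda)=0$.
\end{proof}

\subsection{Super-Activation with a Key of Fixed Length}

The key will be used to select one entry of the list. This use of shared randomness is familiar from classical coding, cf.\ \cite{Lan}.

\begin{proof}[Proof of Corollary \ref{cor:key}]
Choose $\ell$ with $K/(\ell+1)<\lambda$. Choose an even $d>12(\ell+1)$ with $\log(2\ell+2)\leq\eta\log d$, and take the channels of Theorem \ref{thm:large}. The two individual capacities vanish by Lemma \ref{lem:converse}.

Let $0<R<C^{[2]}(\I\otimes\I')$. For large $n$ there is a list-$2$ code with error $o(1)$ whose messages are the pairs $(j,t)\in[J]\times\mathbb Z_K$, where $J\geq2^{nR}$. Every $z\in\mathbb Z_K^J$ defines a code with key $k\in\mathbb Z_K$ as follows. The sender transmits the message $j$ as the pair $(j,k-z_j)$. The receiver looks for an entry $(j',t')$ of his list with $t'+z_{j'}=k$ and outputs $j'$. The transmitted pair is uniform on $[J]\times\mathbb Z_K$, whatever $z$ is.

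Fix a sequence of channel states. Unless the list code fails, an error requires that the list consists of the transmitted pair $(j,t)$ and a pair $(j',t')$ with
\[
j'\neq j\qquad\text{and}\qquad t+z_j=t'+z_{j'} .
\]
Let $g(z)$ be the probability of this event. Let $\beta(i)$ be the probability that the list consists of the transmitted pair and a second pair with first coordinate $i$. It does not depend on $z$, and $\sum_i\beta(i)\leq1$. The set $\mathbf H=\{i:\beta(i)>J^{-1/2}\}$ has at most $J^{1/2}$ elements.

Choose $z$ uniformly, and condition on $(z_i)_{i\in\mathbf H}$. If $j\notin\mathbf H$ and $j'\neq j$, then $t+z_j=t'+z_{j'}$ holds with probability $1/K$. The conditional expectation of $g$ is thus at most $1/K+J^{-1/2}$.

Changing one $z_i$ with $i\notin\mathbf H$ changes $g$ by at most $a_i=1/J+\beta(i)\leq2J^{-1/2}$. Since $\sum_ia_i\leq2$, we have $\sum_{i\notin\mathbf H}a_i^2\leq4J^{-1/2}$. The bounded differences inequality \cite{McD} gives
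\[
\Pr\Bigl(g(z)>\frac1K+J^{-1/2}+\frac1n\Bigr)\leq\exp\Bigl(-\frac{\sqrt J}{2n^2}\Bigr).
\]
This bound is doubly exponentially small, and there are only exponentially many state sequences. Hence some $z$ has error at most $1/K+o(1)\leq\lambda+o(1)$ for all of them. The channels are isometric, so the code is secure.
\end{proof}

\subsection{Further Notes and an Open Problem}

\begin{remark}\label{rem:classical}
For classical arbitrarily varying channels, the product of two $\ell$-fold symmetrizing strategies symmetrizes the product channel. By Lemmata \ref{lem:hughes} and \ref{lem:converse}, $C^{[\ell]}$ vanishes exactly for the $\ell$-fold symmetrizable channels. The same is true of $C(\cdot\,;\lambda)$ with $\ell=\lfloor1/(1-\lambda)\rfloor$. Neither capacity can therefore be super-activated classically. In our examples the sender needs entanglement only between the two inputs of one channel use.
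\end{remark}

\begin{remark}
Theorems \ref{thm:qubit} and \ref{thm:large} also hold for list capacities under the maximal error criterion, by the standard argument of \cite{Ahl}. Partition the messages of a good list code at random into groups of size $n^2$. Regard each group as one message, encoded by the mixture of its code words. By Hoeffding's inequality for sampling without replacement, the error of a given group under a given state sequence exceeds the average error by $\delta$ with probability at most $e^{-2\delta^2n^2}$. A union bound covers all groups and all state sequences.
\end{remark}

\begin{remark}
The list size two in Theorem \ref{thm:large} cannot be lowered for the channels we constructed. If all fictitious inputs but one are fixed to the maximally mixed state, our strategies at block length one become POVMs satisfying (\ref{eq:qc}). The product is then symmetrizable.
\end{remark}

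\begin{remark}
By Theorem \ref{thm:one} and Lemma \ref{lem:abbn}, an AVQC with qubit input has zero deterministic capacity if and only if the semidefinite feasibility problem (\ref{eq:qc}) has a solution. We do not know whether this criterion holds in larger input dimension, nor whether $C(\cdot\,;0)$ can be super-activated there. By Theorem \ref{thm:one}, a failure of the criterion or an example of such super-activation would yield a non-trivial tensor-stable positive map.
\end{remark}

\end{document}
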